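# Public Chance Sampling Can Be Doubly Exponentially Slower than Chance Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Public Chance Sampling (PCS) is a variant of Counterfactual Regret Minimization that enumerates the private cards that Chance Sampling (CS) draws at random. Each of its iterations updates more information sets, using estimates of no greater variance. We show that it can still need far more iterations. In a jam/fold poker game with $n$ hands, PCS needs $\exp(\exp(\Theta(n)))$ times as many iterations as CS to reach any sufficiently small exploitability with probability one half. With $O(\log\log(1/\epsilon))$ hands, CS reaches exploitability $\epsilon$ in $\tilde O(1/\epsilon)$ iterations, while PCS needs $\Theta(1/\epsilon^2)$. We also show that every subset of the four chance-sampling variants is doubly exponentially faster than the remaining variants in some family of games. These separations concern the variants as originally defined, with regret matching, alternating updates and uniform averaging. They are asymptotic in $n$, and the games contain exact indifferences.

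**Categories and Subject Descriptors:** I.2.1 [**Artificial Intelligence**]: Applications and Expert Systems—*Games*

**General Terms:** Algorithms, Theory

**Keywords:** Game theory, counterfactual regret minimization, lower bounds

## 1. INTRODUCTION

Counterfactual Regret Minimization (CFR) [17] approximates a Nash equilibrium of a two-player zero-sum game by repeatedly walking the game tree. Monte Carlo versions of CFR [12] walk only a sampled part of the tree, and the designer must decide which chance events to sample. This decision is usually described as a trade: sampling more makes each iteration cheaper, and sampling less reduces the number of iterations.

Johanson, Bard, Lanctot, Gibson and Bowling [11] examined four choices. **Chance Sampling (CS)** samples every card. **Public Chance Sampling (PCS)** samples only the public cards. **Self-Public Chance Sampling (SPCS)** and **Opponent-Public Chance Sampling (OPCS)** lie between them. The authors proved one regret bound for all four and found PCS to be faster than CS in large games. They proposed sharpening the theory to establish an advantage over CS as future work.

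One might expect such a theory to show that PCS never needs many more iterations than CS. At any strategy profile, the PCS estimate is the conditional expectation of the CS estimate given the public cards, so its variance is no larger at any information set. On this view, the most that PCS can lose is the extra cost of an iteration, which is a factor of about $n$ in a poker game with $n$ hands.

In this paper, we show that it can lose a factor doubly exponential in $n$. Our example has one bet, one public card, independent uniform deals and ranked hands. PCS shows the same public card to every hand, so the hands make their mistakes together, and the opponent responds with bluffs that remain in its average strategy. Under CS, the hands' errors cancel. We prove upper and lower bounds for both algorithms, which determine the ratio of their iteration counts at small exploitability to be $\exp(\exp(\Theta(n)))$. We then construct games that realize all sixteen divisions of the four variants into fast and slow. Thus, with the original update and averaging rules, no variant is within an exponential factor of another on all games.

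## 2. BACKGROUND

We consider finite two-player zero-sum extensive games with perfect recall. A chance event is **public** if both players observe it and **private** if only one does. Let $b_i(\sigma_{-i})$ be the value of player $i$'s best response to the opponent's strategy. The **exploitability** of a profile $\sigma$ is $(b_1(\sigma_2)+b_2(\sigma_1))/2$. We write $x^+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$.

### 2.1 The Four Variants

We study the algorithms of [11]. An **iteration** consists of a **walk** for player 1 followed by a walk for player 2, each with fresh samples. Public cards are always sampled. Private cards are treated as follows.

| Variant | Walking player's cards | Opponent's cards |
|---|---|---|
| CS | sampled | sampled |
| SPCS | sampled | enumerated |
| OPCS | enumerated | sampled |
| PCS | enumerated | enumerated |

As in the definition by blocks in [11], a sampled card is drawn once per walk and shared by all betting sequences. Drawing it separately after each betting sequence gives the same process in all of our games except $G_{\rm SPCS}$, which is used only in Theorem 2.

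At each of the walking player's information sets that it visits, a walk adds the sampled counterfactual regrets to a vector $R$. **Regret matching** [9] plays in proportion to $R^+$, or uniformly if $R^+=0$. In our games each player acts at most once. The output at an information set is therefore the mean of the strategies used at its visits, and we take it to be uniform if there were none. We write $\epsilon_T$ for the exploitability of the output after $T$ iterations.

One of our lower bounds allows other update rules. For $K\ge1$, call a two-action rule **$K$-admissible** if it starts from the uniform strategy and has regret at most $K\sqrt k$ after $k$ visits, for every $k$ and every sequence of action values in $[-15,15]$. Regret matching and regret matching$^+$ [16] are both $16$-admissible.

### 2.2 Earlier Analyses

The bounds of [11, 12] give average regret $O(1/\sqrt T)$ with probability $1-p$, and Farina *et al.* [6] improved the dependence on $p$. Gibson *et al.* [7] bounded regret in terms of the variance of the value estimates, which motivated variance reduction by baselines [5, 15]. These results are upper bounds, and so do not order the actual running times. More recent work changes how chance outcomes are spread across iterations [8, 13]. Our examples turn on correlation across hands within an iteration. We know of no earlier proof that PCS can be superpolynomially slower than CS.

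Several of our tools come from elsewhere. The distinction between common and independent noise is familiar from mean field games [4]. Square-root boundaries were studied by Breiman [2] and used in regret lower bounds by Harvey *et al.* [10]. Our Lemma 3 uses the method of mixtures [14], which Balsubramani [1] applied to anti-concentration. The positivity and improvement properties of regret matching in Lemma 1 appear in Burch *et al.* [3].

## 3. NEW JAM/FOLD GAMES

### 3.1 The Poker Game

In the game $P_n$, each player has 15 chips and antes one. Player 1, the **bettor**, is dealt a **draw** or **air** with equal probability. Player 2, the **caller**, is independently dealt one of $n$ equally likely made hands. The bettor folds or **jams** (bets all of its chips). After a jam, the caller folds or calls. After a call, one of 15 equally likely public cards is dealt, and eight of these complete the draw. A completed draw beats every made hand. Air and a missed draw lose to every made hand.

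Against air, calling gains 16 chips relative to folding. Against the draw, it gains 16 with probability $7/15$ and loses 14 with probability $8/15$, which is zero on average. We refer to a jam with air as a **bluff**.

### 3.2 Four Related Games

A general **jam/fold game** has the same form, with these changes. The caller's hand $h$ is uniform on a set $H$. The caller has $m$ identical folds and $m$ calls, indexed by $j\in[m]$. Folding the draw costs the bettor $\kappa\ge1$. After a call, the bettor receives a private card $g$ and a public card $z$ is dealt, both uniformly and independently. Call $j$ against the draw pays the caller $-1+\xi(h,j,g,z)$, where $\xi$ has mean zero for each $(h,j)$. All other payoffs are as before.

The game $P_n$ has $m=\kappa=1$, and its $\xi\in\{16,-14\}$ depends only on $z$. We define four more games, each with $\kappa=n$ and $z\in\{\pm1\}$.

| Game | $H$ | $m$ | Values of $g$ | $\xi$ |
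|---|---|---|---|---|
| $G_{\rm CS}$ | $\{\pm1\}$ | $1$ | $\{\pm1\}$ | $hg$ |
| $G_{\rm OPCS}$ | $[n]$ | $1$ | $\{\pm1\}$ | $g$ |
| $G_{\rm SPCS}$ | $\{\pm1\}$ | $n$ | $[n]$ | $nhz\,\mathbf 1[g=j]$ |
| $G_{\rm PCS}$ | $[n]$ | $1$ | $[n]$ | $nz\,\mathbf 1[g=h]$ |

Let $a$ and $d$ be the probabilities of jamming with air and with the draw. Let $c(h)$ be the total probability of calling with $h$, and let $c$ be its mean over $H$. The bettor's expected payoff is $a(1-8c)-(\kappa+1)(1-d)/2$. The exploitability is therefore

$$\epsilon=\frac12\Big[(1-8c)^++7a+\frac{\kappa+1}{2}(1-d)\Big].\tag{1}$$

In equilibrium, the bettor jams the draw and never bluffs, and the caller calls at least one time in eight. It does not matter which hands make those calls.

### 3.3 What the Walks Compute

We will combine the games $G_v$ under a public chance event, so we allow each walk to enter a jam/fold game with probability $q$. We use $q=1$ for $P_n$ and $q=1/4$ for each $G_v$.

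A subscript $t$ on a strategy refers to the start of iteration $t$. The **advantage** of an action in a walk is its sampled value minus that of folding, or zero if the information set is not visited. We omit the constant probability of the walking player's own hand, which does not affect regret matching.

**The bettor's walk.** Let $\alpha_t$ and $\alpha'_t$ indicate visits to air and to the draw. Each has mean $q_1$, which is $q/2$ if the bettor's cards are sampled and $q$ otherwise. Thus $q_1\ge1/8$. The advantage of bluffing is

$$\alpha_t(2-16\hat c_t).\tag{2}$$

Here $\hat c_t=c_t$ if the caller's hand is enumerated, and $\hat c_t=c_t(h)$ for an independent uniform $h$ otherwise. Given the past and a visit to the draw, the advantage of jamming it has mean $\kappa+1$. This advantage is at most 16 in absolute value in $P_n$. In each $G_v$ it is always positive, since a jam pays at least $1-n$.

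**The caller's walk.** Let $\chi_t(h)$ indicate a visit to hand $h$. It has mean $q_2\ge1/(4|H|)$. The bettor has already been updated, so the advantage of call $j$ is

$$w_t(h,j)=\chi_t(h)\big[16(1-\theta_t)a_{t+1}+\theta_td_{t+1}\xi_t(h,j)\big].\tag{3}$$

If the bettor's cards are sampled, $\theta_t$ indicates the draw and $\xi_t(h,j)=\xi(h,j,g_t,z_t)$. If they are enumerated, $\theta_t=1/2$ and $\xi_t(h,j)$ is the mean of $\xi(h,j,g,z_t)$ over $g$. The samples $\chi_t,\theta_t,g_t,z_t$ are independent of each other and of all earlier walks.

## 4. RESULTS

Unless stated otherwise, the variants are exactly those of Section 2.1. All proofs are in the appendix.

**Poker.** Our main result gives upper and lower bounds for both CS and PCS.

THEOREM 1. *There are constants $\delta,C>0$ such that the following hold in $P_n$, for all sufficiently large $n$, all $T\ge1$ and all $p\in(0,1)$.*

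*(a) Under CS or SPCS, with probability at least $1-e^{-\delta n}$,*

$$\epsilon_T\le\frac{Cn^4}{T}+\frac{\exp(-e^{\delta n})}{\sqrt T}.\tag{4}$$

*(b) Under PCS or OPCS, with probability at least $1-p$,*

$$\epsilon_T\ge\frac{e^{-C/p}}{\sqrt T}.\tag{5}$$

*This remains true, with a constant depending only on $K$, if regret matching is replaced by any $K$-admissible rule and the averaging is unchanged.*

*(c) Under PCS, $\mathbb E[\epsilon_T]\le24/\sqrt T$. Under CS or SPCS, $\epsilon_T\ge\exp(-e^{Cn}/p)/\sqrt T$ with probability at least $1-p$.*

For a variant $v$, let $T_v(\epsilon)$ be the least $T$ for which $\Pr[\epsilon_T\le\epsilon]\ge1/2$.

COROLLARY 1. *In $P_n$, for large $n$ and uniformly over $0<\epsilon\le\exp(-e^{\delta n})$,*

$$T_{\rm PCS}(\epsilon)/T_{\rm CS}(\epsilon)=\exp(\exp(\Theta(n))).$$

*At $\epsilon=\exp(-e^{\delta n})$, we have $T_{\rm CS}(\epsilon)=O\big((\log\log\frac1\epsilon)^4/\epsilon\big)$ and $T_{\rm PCS}(\epsilon)=\Theta(1/\epsilon^2)$.*

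Informally, the two exponentials arise as follows. While the bettor is not bluffing, each hand's cumulative advantage for calling is a random walk. Under PCS all hands follow the same walk. At each time scale, there is a constant probability that it stays low and all hands fold too often. Bringing it back up takes on the order of $\sqrt t$ bluffs, and (1) charges for each of them.

Under CS the walks are independent, so too many stay low with probability only $e^{-\Theta(n)}$ per scale. The most recent episode of bluffing is then typically $e^{\Theta(n)}$ doublings of time in the past. Each doubling reduces its contribution to $\sqrt T\epsilon_T$ by a constant factor.

The speed of convergence in $P_n$ is not monotone in the amount of sampling. With no sampling at all, the first update gives $a=0$ and $d=1$, and the caller remains uniform. By (1), $\epsilon_T=2/T$. Hence PCS, which lies between full traversal and CS, is far slower than either.

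**All four variants.** The next theorem shows that any division into fast and slow variants can occur.

THEOREM 2. *There are constants $\delta,C>0$ with the following property. For every $F\subseteq\{{\rm CS},{\rm SPCS},{\rm OPCS},{\rm PCS}\}$ and all sufficiently large $n$, there is a game with $O(n^2)$ histories and payoffs of magnitude $O(n)$ in which, for all $T\ge1$ and $p\in(0,1)$:*

- *each variant in $F$ satisfies (4) with probability at least $1-e^{-\delta n}$;*
- *each variant outside $F$ satisfies (5) with probability at least $1-p$.*

*Here sampled cards are shared within a walk, as in Section 2.1.*

## 5. CONCLUSION

We have shown that PCS can need doubly exponentially more iterations than CS in a simple poker game, and that the four chance-sampling variants are mutually incomparable. A proof that one variant keeps pace with another must therefore restrict the class of games. For PCS against CS, it is not enough to assume ranked hands, independent uniform deals and fast terminal evaluation. Nor is it enough to compare variances one information set at a time, because the opponent responds to a player's whole range.

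Our games contain exact indifferences, and our constants are much too large to predict behaviour in Texas hold'em. The upper bounds use regret matching, and all of our bounds use uniform averaging. It remains open how much a shared public card can cost in games with a unique equilibrium.

## APPENDIX

Throughout, $C$ denotes an absolute constant that may change between occurrences. A bar denotes the output strategy after $T$ iterations.

### A. Preliminaries

LEMMA 1. *Consider regret matching at one information set, with regret increments $r_s$. When there are two actions, let $w_s$ be the advantages and let $W=(\sum_sw_s^2)^{1/2}$.*

*(i) $\|R^+\|_2^2\le\sum_s\|r_s\|_2^2$. With two actions, both regrets are at most $W$.*

*(ii) With two actions, the next strategy never folds if $\sum_s w_s>W$, and always folds if $\sum_sw_s<-W$.*

*(iii) With two actions, an advantage $w$ moves the probability of not folding from $\sigma$ to some $\sigma'$ with $(\sigma'-\sigma)w\ge0$. If every visit has positive advantage, this probability is 1 after the first visit.*

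*(iv) With $m$ folds and $m$ calls, suppose $\ell$ calls have nonnegative cumulative advantage. Then the total calling probability is at least $\ell/(2m)$. If all calls always have the same advantage, the total calling probability evolves as in the two-action case.*

**Proof.** The next increment $r$ satisfies $R^+\cdot r=0$. Hence

$$\|(R+r)^+\|^2\le\|R^++r\|^2=\|R^+\|^2+\|r\|^2.$$

With two actions, $r=((1-\sigma)w,-\sigma w)$ has norm at most $|w|$. This proves (i).

Since $R^+\cdot(R+r)=\|R^+\|^2$, once some regret is positive there is always a positive regret. With two actions, $R=0$ until the first nonzero advantage, which makes one regret positive and the other negative. The two regrets differ by $\sum_sw_s$. If this exceeds $W$ in absolute value, the smaller regret is negative by (i), and so the larger is positive. This proves (ii).

Statement (iii) holds at $R=0$ by the description just given. Otherwise it follows from the signs of the two coordinates of $r$.

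For (iv), let $f$ be the probability of each fold and $c$ the total calling probability. Probabilities are monotone in regrets, so $c\ge\ell f$. Since $c+mf=1$, we get $c\ge\ell/(\ell+m)\ge\ell/(2m)$. If the calls are identical, the factor $m$ cancels in the normalization. □

LEMMA 2. *Let $Y_s\in[0,1]$ be adapted, with conditional means $\mu_s$, and let $x>0$. With probability at least $1-2e^{-x}$, for all $t$,*

$$\Big|\sum_{s\le t}(Y_s-\mu_s)\Big|\le\frac1{10}\sum_{s\le t}\mu_s+10x.$$

**Proof.** For $\lambda=\pm1/10$, we have $e^{\lambda Y_s}\le1+(\lambda+\lambda^2)Y_s$. Thus $\exp\big(\sum_{s\le t}[\lambda(Y_s-\mu_s)-\lambda^2\mu_s]\big)$ is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. □

LEMMA 3. *Let $M$ be a martingale with $M_0=0$ and increments in $[-1,1]$. Let $V_t$ be the sum of the conditional variances of its first $t$ increments. For $L,b\ge1$ and positive integers $J,T$,*

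$$\Pr\Big[V_T\ge4^Jb^2\ \text{ and }\ M_t\ge-L\sqrt{V_t+b^2}\ \text{ for all }t\le T\Big]\le\frac{13e^{2(L+2)^2}}{J}.$$

**Proof.** Let $\lambda_i=2^{-i}/b$ for $i\in[J]$. We have $e^u\ge1+u+u^2/3$ on $[-1,1]$ and $1+u/3\ge e^{u/4}$ on $[0,1]$. It follows that

$$Z_t=\sum_{i=1}^J\exp(-\lambda_iM_t-\lambda_i^2V_t/4)$$

is a submartingale with $Z_0=J$. Let $\tau$ be the first $t\le T$ with $M_t<-L\sqrt{V_t+b^2}$, or $T$ if there is none. The increments are bounded by 1, so $-M_\tau\le(L+1)\sqrt{V_\tau+b^2}$.

Put $y_i=\lambda_i\sqrt{V_\tau+b^2}$ and $\Lambda=L+2$. Since $\lambda_i^2b^2/4\le y_i$, term $i$ of $Z_\tau$ is at most $\exp(\Lambda y_i-y_i^2/4)$. If $y_i\le1$, this is at most $1+e^\Lambda y_i$. If $y_i>1$, it is at most $e^{2\Lambda^2}e^{-y_i^2/8}\le8e^{2\Lambda^2}/y_i^2$. The $y_i$ form a geometric sequence with ratio $1/2$, so

$$Z_\tau\le|\{i:y_i\le1\}|+13e^{2\Lambda^2}.$$

On the event in the statement, $\tau=T$ and every $y_i$ exceeds 1. If that event has probability $\pi$, optional stopping gives $J\le\mathbb E[Z_\tau]\le J(1-\pi)+13e^{2\Lambda^2}$. □

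### B. The Lower Bound

LEMMA 4. *Consider a jam/fold game with $q\ge1/4$, and a variant for which $\xi_t(h,j)=\xi_t(h)$ does not depend on $j$. Assume $|\xi_t(h)|\le16$ and $\mathbb E[(\theta_t\xi_t(h))^2]\ge1/4$ for every $h$. Assume also that one of the following holds.*

- *The caller's walk enumerates its hands and $\xi_t(h)$ does not depend on $h$. In this case put $N=1$.*
- *The caller's walk samples its hand. In this case put $N=|H|$.*

*Suppose that the choice between folding and not folding follows a $K$-admissible rule at air and at each caller hand. Then for all $T\ge1$ and $p\in(0,1)$, with probability at least $1-p$,*

$$\epsilon_T\ge\exp(-e^{CK^2N}/p)/\sqrt T.$$

**Proof.** Set

$$L=100K\sqrt N,\quad J=\lceil26e^{2(L+2)^2}/p\rceil,\quad b=2^{-J-11}\sqrt T,\quad b_0=1000K\ln(16/p).$$

It suffices to prove $\epsilon_T\ge2^{-J-16}/(b_0\sqrt T)$. The first strategy at air is uniform, so $\bar a\ge1/(2T)$, and (1) gives $\epsilon_T\ge1/T$. This settles the case $b<b_0$.

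Assume now that $b\ge b_0$. Apply Lemma 2 with $x=b/1000$ to the four sequences $\alpha_s$, $\alpha_s\hat c_s$, $\alpha_sa_s$ and $\alpha'_s(1-d_s)$. Let $\mathcal G$ be the event that all four conclusions hold. Then $\Pr[\mathcal G]\ge1-p/2$. Let $\mathcal E$ be the event

$$\sum_{s\le T+1}(a_s+1-d_s)\le b.$$

We will show that $\Pr[\mathcal G\cap\mathcal E]\le p/2$.

*Step 1: on $\mathcal G\cap\mathcal E$, the caller calls often.* Let $b^2\le t\le T$. By (2), the regret for bluffing is $\sum_{s\le t}\alpha_s(1-a_s)(2-16\hat c_s)\le K\sqrt t$. On $\mathcal E$ this gives $\sum_{s\le t}\alpha_s(2-16\hat c_s)\le K\sqrt t+2b$. On $\mathcal G$, it follows that

$$q_1\Big(1.8t-17.6\sum_{s\le t}c_s\Big)\le K\sqrt t+2.18b\le(K+3)\sqrt t.$$

Using $q_1\ge1/8$ and $\sqrt t\ge b\ge60K$, we obtain

$$\sum_{s\le t}c_sd_{s+1}\ge\sum_{s\le t}c_s-b\ge\frac t{10}-\frac{K+5}{2}\sqrt t\ge\frac t{20}.\tag{6}$$

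*Step 2: the calls accumulate variance.* Let $\omega=N/|H|$, so that $\omega\sum_h\chi_s(h)\le1$. Define

$$M_t=\frac\omega{16}\sum_{s\le t}\sum_h\chi_s(h)\,c_s(h)\,\theta_s\,d_{s+1}\,\xi_s(h).$$

Given everything before the caller's walk in iteration $s$, increment $s$ has mean zero and lies in $[-1,1]$. Its conditional variance is at least

$$\frac{q}{4\cdot256}(c_sd_{s+1})^2\ge2^{-12}(c_sd_{s+1})^2.$$

For enumerated hands, this holds because they share the same noise. For sampled hands, it holds because the mean of $c_s(h)^2$ is at least $c_s^2$. By (6) and Cauchy–Schwarz, on $\mathcal G\cap\mathcal E$ we have $V_t\ge2^{-21}t$ for $b^2\le t\le T$. Therefore

$$V_T\ge4^Jb^2,\qquad t\le2^{21}(V_t+b^2)\ \text{ for all }t\le T.\tag{7}$$

*Step 3: the martingale stays above the boundary.* If hand $h$ has been visited $k_h$ times by iteration $t$, its regret for folding is

$$-\sum_{s\le t}c_s(h)w_s(h,1)\le K\sqrt{k_h}.$$

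In both cases of the lemma, $\omega\sum_h\sqrt{k_h}\le\sqrt{Nt}$. Summing with weight $\omega$ and using (3) gives

$$16M_t+16\sum_{s\le t}a_{s+1}\ge-K\sqrt{Nt}.$$

On $\mathcal G\cap\mathcal E$, (7) now yields

$$M_t\ge-K\sqrt{Nt}/16-b\ge-L\sqrt{V_t+b^2}\quad\text{for all }t\le T.$$

By Lemma 3, $\Pr[\mathcal G\cap\mathcal E]\le p/2$.

*Step 4: the bettor's errors enter the output.* With probability at least $1-p$, $\mathcal G$ holds and $\mathcal E$ fails. Then

$$\sum_{s\le T}\big(\alpha_sa_s+\alpha'_s(1-d_s)\big)\ge\frac{0.9}{8}(b-2)-\frac b{50}\ge\frac b{12}.$$

No information set has more than $T$ visits, so $\bar a+1-\bar d\ge b/(12T)$. By (1), $\epsilon_T\ge b/(24T)\ge2^{-J-16}/\sqrt T$. □

### C. The Upper Bound

In this part, all information sets use regret matching and $n$ is sufficiently large. A **fast pair** is either $P_n$ with CS or SPCS, or a game $G_v$ with a variant other than $v$. Every fast pair has $q_1\le1/2$.

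LEMMA 5. *There are an absolute constant $\delta_0\in(0,1)$ and an integer $T_0=\Theta(n^3)$ with the following property. For each fast pair there is an event $\mathcal D$, of probability at least $1-e^{-\delta_0n}$, on which $d_t=1$ for all $t>n$. Moreover, for each $t\ge T_0$,*

$$\Pr\Big[\mathcal D\ \text{ and }\ \sum_{s\le t}c_s<t/5\Big]\le e^{-\delta_0n}.$$

**Proof.** Define

$$X_t(h,j)=\sum_{s<t}\chi_s(h)\theta_sd_{s+1}\xi_s(h,j),$$

and let $\beta_t$ be the fraction of pairs $(h,j)$ with $X_t(h,j)\ge0$. The bluffing term in (3) is nonnegative, so each cumulative advantage is at least $X_t(h,j)$. Lemma 1(iv) gives $c_t\ge\beta_t/2$. It therefore suffices to bound the probability that $\mathcal D$ holds and $\sum_{s\le t}\beta_s<0.4t$.

*The games $G_v$.* Let $\mathcal D$ be the event that the draw is visited in one of the bettor's first $n$ walks. It fails with probability at most $(7/8)^n$. By Lemma 1(iii), $d_t$ is $1/2$ until the first such visit and 1 afterwards. Each fast pair is of one of three kinds.

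| | CS | OPCS | SPCS | PCS |
|---|---|---|---|---|
| $G_{\rm CS}$ | – | mirrored | zero | zero |
| $G_{\rm OPCS}$ | independent | – | zero | zero |
| $G_{\rm SPCS}$ | independent | mirrored | – | mirrored |
| $G_{\rm PCS}$ | independent | independent | independent | – |

In a *zero* case, averaging over $g$ gives $\xi_s=0$, so $\beta_s=1$. In a *mirrored* case, the two hands are visited together and $X_s(1,j)=-X_s(-1,j)$, so $\beta_s\ge1/2$.

In an *independent* case, split the pairs $(h,j)$ into $n$ equal groups, by $j$ in $G_{\rm SPCS}$ and by $h$ otherwise. Each caller's walk changes $X$ in at most one group. The change is proportional to a fair sign, which is $g_s$ in $G_{\rm OPCS}$ and $z_s$ otherwise.

Condition on all samples except these signs. This fixes every $d_s$. The groups then depend on disjoint sets of signs, and each $X_s(h,j)$ is symmetric about zero. Hence $t^{-1}\sum_{s\le t}\beta_s$ is the average of $n$ independent variables in $[0,1]$, each with mean at least $1/2$. By Hoeffding's inequality, it is below $0.4$ with probability at most $e^{-n/50}$.

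*The game $P_n$.* In each iteration, the advantage of jamming the draw has conditional mean $2q_1=1$ and absolute value at most 16. Let $\mathcal D$ be the event that its sum over the first $t$ iterations exceeds $t/2$ for every $t\ge n$. By Azuma's inequality and a union bound, $\mathcal D$ fails with probability $e^{-\Omega(n)}$. Since $t/2>16\sqrt t$ for $t\ge n$, Lemma 1(ii) shows that $d_t=1$ for $t>n$ on $\mathcal D$.

Let $X^\circ_t(h)$ be $X_t(h,1)$ with every $d_{s+1}$ replaced by 1. On $\mathcal D$ the two differ by at most $16n$, so $X^\circ_t(h)\ge16n$ implies $X_t(h,1)\ge0$.

Let $B$ be a large absolute integer constant. By Lemma 2, except with probability $2ne^{-n}$, each hand is visited at least $Bn^2/2$ times in the first $Bn^3$ iterations. Condition on any sequence $(\chi_s)$ with this property, without conditioning on $\mathcal D$. Each walk visits one hand, so the processes $X^\circ(h)$ are independent. Each is a sum of independent copies of the centered variable $\theta\xi$, whose law does not depend on $n$. By the central limit theorem, we can choose $B$ so that

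$$\Pr[X_s^\circ(h)\ge16n]\ge0.46\quad\text{for all }s>Bn^3.$$

Take $T_0=50Bn^3$. For $t\ge T_0$, the $n$ variables $t^{-1}|\{s\le t:X_s^\circ(h)\ge16n\}|$ are independent and have means at least $0.45$. By Hoeffding's inequality, their average is below $0.4$ with probability at most $e^{-n/200}$. On $\mathcal D$, that average is at most $t^{-1}\sum_{s\le t}\beta_s$. □

LEMMA 6. *For each fast pair and all $T$, $\ \mathbb E\sum_{t\le T}a_t\le Cn^2\sqrt T$.*

**Proof.** We have $|w_t(h,j)|\le n$. By Lemma 1(i), the regret for call 1 at hand $h$ is at most $2n\sqrt{2mT}$. By (3), its increment has conditional mean $8q_2(1-c_t(h))a_{t+1}$. Average over $h$, using $q_2\ge1/(4|H|)$ and $|H|\sqrt m\le n$, to get

$$\mathbb E\sum_{t\le T}(1-c_t)a_{t+1}\le Cn^2\sqrt T.$$

Given the state at the start of iteration $t$, air goes unvisited with probability at least $1/2$, and then $a_{t+1}=a_t$. The same bound therefore holds for $\mathbb E\sum_{t\le T}(1-c_t)a_t$, with the constant doubled.

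The regret for folding air is at most $14\sqrt T$. Taking expectations and using (2) gives $q_1\mathbb E\sum_{t\le T}a_t(16c_t-2)\le14\sqrt T$. The lemma follows from the identity $14a_t=16(1-c_t)a_t+a_t(16c_t-2)$. □

LEMMA 7. *For some absolute constant $\delta>0$, each fast pair and each $T\ge1$, (4) holds with probability at least $1-e^{-\delta n}$.*

**Proof.** By (1), $\epsilon_T\le Cn$ always, which settles $T\le T_0$. For $T>T_0$, let

$$T_1=\max\big\{T_0,\ \lceil T\exp(-e^{\delta_0n/2})\rceil\big\}.$$

Consider the grid $t_0=T_1$, $t_{i+1}=\lfloor1.2t_i\rfloor$. It has $O(e^{\delta_0n/2})$ points up to $T$. Apply Lemma 5 at each of them. Except with probability $O(e^{-\delta_0n/2})$, the event $\mathcal D$ holds and

$$\sum_{s\le t}c_s\ge t/6\quad\text{for all }T_1\le t\le T.\tag{8}$$

Also apply Lemma 2, with $x=n$, to $\alpha_s$, $\alpha'_s$ and $\alpha_s\hat c_s$, and to $\chi_s(h)$ and $\chi_s(h)c_s(h)$ for every $h$. The additional failure probability is $O(ne^{-n})$. Assume that all of these events hold.

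For $T_1\le t\le T$, (2) and (8) bound the cumulative advantage of bluffing by

$$2(1.1q_1t+10n)-16(0.15q_1t-10n)\le-\frac t{40}+180n<-14\sqrt t.$$

By Lemma 1(ii), $a_t=0$ for $T_1<t\le T$.

Next, (8) and $q_2T\ge900n$ give

$$\bar c\ge\frac{0.15q_2T-10n}{1.1q_2T+10n}\ge\frac18,$$

so the first term of (1) vanishes. Air and the draw each have at least $T/10$ visits. Since $\kappa\le n$, and $d_t=1$ for $t>n$, we obtain

$$\epsilon_T\le\frac CT\Big(n^2+\sum_{t\le T_1}a_t\Big).$$

If $T_1=T_0$, this is at most $Cn^3/T$. Otherwise $T_1\le2T\exp(-e^{\delta_0n/2})$. By Lemma 6 and Markov's inequality, except with a further probability $e^{-n}$,

$$\sum_{t\le T_1}a_t\le Ce^nn^2\exp\big(-\tfrac12e^{\delta_0n/2}\big)\sqrt T.$$

For large $n$, the lemma follows with $\delta=\delta_0/4$. □

### D. Proofs of the Main Results

**Proof of Theorem 1.** Part (a) is Lemma 7. In $P_n$ we have $|\xi_t|\le16$ and $\mathbb E[(\theta_t\xi_t)^2]\ge56$. Lemma 4 therefore applies with $N=1$ to PCS and OPCS, and with $N=n$ to CS and SPCS. This proves (b) and the second claim of (c).

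For the first claim of (c), note that PCS visits every information set in every iteration, and all hands use the same $c_t$. Let $y_t=2-16c_t$. Lemma 1(iii) and the regret bound for folding air give

$$\sum_{t\le T}a_{t+1}y_t\ge\sum_{t\le T}a_ty_t\ge-14\sqrt T.$$

The regret bound for calling gives $\mathbb E\sum_{t\le T}8(1-c_t)a_{t+1}\le16\sqrt T$. Since $8(1-c_t)=7+y_t/2$, we get

$$\mathbb E\sum_{t\le T}a_t\le\frac12+\frac{23}{7}\sqrt T\le4\sqrt T.$$

The regret bound for bluffing gives

$$2T(1-8\bar c)=\sum_{t\le T}y_t\le14\sqrt T+2\sum_{t\le T}a_t.$$

The regret bound for jamming the draw gives $2\,\mathbb E\sum_{t\le T}(1-d_t)\le16\sqrt T$. Substituting into (1), we find $\mathbb E[\epsilon_T]\le(11+28+8)/(2\sqrt T)\le24/\sqrt T$. □

**Proof of Corollary 1.** Let $\eta=\exp(-e^{\delta n})$. Theorem 1(b) with $p=1/4$ gives $T_{\rm PCS}(\epsilon)=\Omega(1/\epsilon^2)$. Part (c) and Markov's inequality give $T_{\rm PCS}(\epsilon)=O(1/\epsilon^2)$. For CS, part (c) with $p=1/4$ and part (a) give

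$$\frac{\exp(-8e^{Cn})}{\epsilon^2}\le T_{\rm CS}(\epsilon)\le C\Big(\frac{n^4}{\epsilon}+\frac{\eta^2}{\epsilon^2}\Big).$$

For $\epsilon\le\eta$, the right side is $O(n^4\eta/\epsilon^2)$, which proves the claim about the ratio. At $\epsilon=\eta$, it is $O(n^4/\epsilon)$, and $n=\delta^{-1}\ln\ln(1/\epsilon)$. □

**Proof of Theorem 2.** The game begins with a public chance event that selects one of the four variants $v$ uniformly. If $v\in F$, the game ends with payoff zero. Otherwise $G_v$ is played. This game has $O(n^2)$ histories and payoffs of magnitude $O(n)$. Its components share no information sets, and each evolves as in Section 3.3 with $q=1/4$. Its exploitability is one quarter of the sum of the components' exploitabilities.

A variant in $F$ forms a fast pair with every component. Lemma 7 and a union bound give (4), after decreasing $\delta$.

For a variant $v\notin F$, consider the component $G_v$. The quantities in Lemma 4 are as follows.

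| $v$ | $\xi_t(h,j)$ | $\mathbb E[(\theta_t\xi_t)^2]$ | Caller's hand | $N$ |
|---|---|---|---|---|
| CS | $hg_t$ | $1/2$ | sampled | 2 |
| OPCS | $g_t$ | $1/2$ | enumerated | 1 |
| SPCS | $hz_t$ | $1/4$ | sampled | 2 |
| PCS | $z_t$ | $1/4$ | enumerated | 1 |

In each case the calls have identical advantages, so Lemma 1(iv) reduces the caller to two-action regret matching. Lemma 4 then applies with $K=16$ and $N\le2$. This gives (5), with the factor $1/4$ absorbed into the constant. □
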